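# Bounding Regret in Empirical Games with the Optimal Number of Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

To check an approximate Nash equilibrium of a simulated game, one must estimate its regret from costly payoff samples. Jecmen, Sinha, Li, and Tran-Thanh (2020) posed this as a bandit problem and bounded the samples that their algorithm SAUCB needs for an interval of width $W$ with confidence $1-\alpha$. We determine the sample complexity of the problem, including its leading constants. It is $T\ln(1/\alpha)+2H\,\mathrm{Ent}$, where $T$ is the value of an explicit allocation program, $H$ is a sum of inverse squared gaps, and $\mathrm{Ent}$ is an entropy of the gap scales. One algorithm attains this on every sub-gaussian instance, up to a factor $1+\eta$ and a remainder that involves neither $\alpha$ nor the entropy. A matching lower bound holds for every Gaussian instance, averaged over relabelings. Earlier methods give either the sharp constant for a fixed instance as $\alpha\to0$, or bounds that are uniform over instances but lose constant factors. Our bounds are both sharp and uniform.

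## Introduction

In an empirical game, payoffs are available only through a noisy simulator (Wellman 2006). The quality of a proposed equilibrium is measured by its regret, the largest gain from a unilateral deviation. Jecmen et al. (2020) asked how many simulator calls are needed to enclose the regret in an interval of width $W$. For $K$ strategies and noise level $g\ge W$, their main result (their Theorem 2) is a high-probability bound of order

$$K+\Big(H+\frac{g^2(1-p_1)}{W^2}\Big)\ln\frac1\delta,\qquad\text{where }\ln\frac1\delta\ge\ln\frac{Kg}{W\alpha}. \tag{1}$$

Here $p_1$ is the probability that the proposed strategy gives to the best response. Their lower bound concerns one instance and does not match (1) in general.

Our *first contribution* is an algorithm, Super-Arm Screening and Certification (SASC). Its high-probability bound replaces $1-p_1$ in (1) by $(1-p_1)^2$. It also replaces $\ln(Kg/W)$ by an entropy that is at most $\ln\ln K+O(1)$, plus a term that is constant unless the proposed strategy is nearly pure. In expectation, SASC uses $(1+\eta)(T\ln(1/\alpha)+2H\,\mathrm{Ent})$ samples plus a remainder.

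Our *second contribution* is a lower bound showing that both constants are optimal and that the two costs add. For bounded gaps and strategies that are not nearly pure, the ratio of our bounds tends to one as $\alpha\to0$, uniformly in $K$, $W$, the strategy and the payoffs. We also show that the extra term for nearly pure strategies is necessary. Complete proofs are in the appendix.

## Problem Description

Consider a symmetric game with strategies $\mathcal S=\{1,\dots,K\}$ and a known mixed strategy $p$ that is not pure. Pulling arm $i$ returns an independent sample of the payoff of strategy $i$ when all other players use $p$. This sample has unknown mean $\mu_i\in\mathbb R$ and is sub-gaussian with known parameter $g^2$. With $e_i$ the $i$th unit vector, the gain of super-arm $i$ and the regret are

$$\nu_i=(e_i-p)\cdot\mu,\qquad R=\max_i\nu_i .$$

**Problem Statement:** An algorithm is *$\alpha$-correct* on a class of instances if, on each of them, it stops almost surely and returns an interval of length at most $W$ that contains $R$ with probability at least $1-\alpha$. It pulls arm $i$ a total of $N_i$ times. The aim is to minimize $\tau=\sum_iN_i$.

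**Further Notation:** For the analysis, call a best arm "arm 1". Let $q_i=1-p_i$ and $\Delta_i=\mu_1-\mu_i$, so that $\Delta_1=0$. Put

$$d_i=\max(W,\Delta_i)\ \ (i\ne1),\qquad d_1=\min_{i\ne1}d_i,\qquad H=g^2\sum_id_i^{-2}.$$

Arm $i$ lies on *scale* $s\in\mathbb Z$ if $2^s\le d_i/g<2^{s+1}$. Let $\pi_s$ be the fraction of $H$ contributed by scale $s$, and let $\mathrm{Ent}=\sum_s\pi_s\ln(1/\pi_s)$.

For an allocation $n\in(0,\infty)^K$, let $\|z\|_n=(2g^2\sum_kz_k^2/n_k)^{1/2}$. Call $n$ *feasible* if some number $u$ and some probability vector $x$ satisfy

$$\|e_i-p\|_n\le u+\Delta_i\ \ \text{for all }i,\qquad \|x-p\|_n+x\cdot\Delta\le W-u. \tag{2}$$

With $n_k\ln(1/\alpha)$ samples of each arm $k$, the first condition lets one certify that no deviation gains more than $R+u$. The second lets one certify that the mixed deviation $x$ gains at least $R+u-W$. Define

$$T=\inf\Big\{\sum_kn_k:\ n\text{ feasible}\Big\},\qquad \Psi=T\ln\frac1\alpha+2H\,\mathrm{Ent},$$

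$$\lambda=1+\ln\ln\Big(e+\min\Big\{\frac gW,\frac1{\min_iq_i}\Big\}\Big).$$

Lemma 1 shows that $T=\Theta(H+g^2q_1^2/W^2)$.

We often use the proportional allocation of Jecmen et al. (2020). Write $|z|=\sum_k|z_k|$. Then

$$n_k\ge 2g^2|z_k||z|/t^2\ \text{ for all }k\quad\Longrightarrow\quad\|z\|_n\le t. \tag{3}$$

This costs $2g^2|z|^2/t^2$ in total, which is optimal by the Cauchy–Schwarz inequality.

## Related Work

**Empirical Games:** The problem and the bound (1) are due to Jecmen et al. (2020). Wellman, Tuyls, and Greenwald (2024) survey other statistical methods for empirical games.

**Stochastic Bandits:** Two lines of work are closest to ours. The first fixes the instance and lets $\alpha\to0$. Osogami, Honda, and Komiyama (2025) find the optimal coefficient of $\ln(1/\alpha)$ for estimating the best mean. Poiani, Bernasconi, and Celli (2026), extending Degenne and Koolen (2019), do so for continuous functions of the means on compact domains, which covers the regret. These limits do not see the entropy term, which can be the larger term when $K$ grows.

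The second line concerns best-arm identification at finite confidence. Gap entropy was introduced by Chen and Li (2016) and studied by Chen, Li, and Qiao (2017). Aronow, Kallus, and Lopatto (2026) and Yao, Zhao, and Zhou (2026) proved that, with unclamped gaps, the label-averaged complexity of that problem is $\Theta(H(\ln(1/\alpha)+\mathrm{Ent}))$. Their upper and lower bounds differ by constant factors.

From this second line we take growing budgets, error levels proportional to the weight of a round, and the observation that a small budget can suffice only if many arms are removed too early. We also take the use of sample-count windows in lower bounds, which is related to Farrell (1964). Choosing a reference arm by median elimination is from Karnin, Koren, and Somekh (2013). Exploring and then verifying is from Karnin (2016), and interleaving copies of an algorithm appears in Chen and Li (2015). Our Lemma 3 is related in spirit to the simulator method of Simchowitz, Jamieson, and Recht (2017).

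## Approaches for Bounding Regret

We give the lower bound first, then a simple approach that loses a constant factor, and then SASC. Below, $C_\eta$ depends only on $\eta$.

**Lower Bound:** Write $\langle\cdot\rangle$ for the average over the $(K-1)!$ instances obtained by permuting the means of arms $2,\dots,K$ while $p$ stays fixed. As in Chen and Li (2016), averaging removes any advantage from guessing the labels. These permutations preserve $H$ and $\mathrm{Ent}$, and change $T$ by at most a constant factor.

**Theorem 1.** *Let $\alpha\le1/4$, and let an algorithm be $\alpha$-correct on Gaussian instances with variance $g^2$. For every such instance and every $\eta\in(0,1)$,*

$$\langle E\tau\rangle\ge(1-2\alpha-\eta)\langle\Psi\rangle-C_\eta\langle T\rangle .$$

*Moreover, $\langle E\tau\rangle=\Omega(K+\langle\Psi\rangle)$ with an absolute constant.*

*Proof Sketch.* Almost all of the entropy is carried by a set of arms with negligible mass under $p$. The other arms must pay their share of $T\ln(1/\alpha)$. Within the set, an arm with a small gap sometimes produces samples that imitate a larger gap, and is then treated like an arm with that gap. Correctness bounds the total probability of this, over all scales, by about $\alpha$. This forces an average of about $2g^2\Delta_i^{-2}\ln(1/(\alpha\pi_s))$ pulls for an arm $i$ on scale $s$. □

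**Simple Approach:** One can find a nearly best arm and then estimate its gain. Rescale so that $g=1$. Let $\sigma$ be a small absolute multiple of $\eta$, and set

$$\zeta=\sigma^2,\qquad\kappa=\zeta^4,\qquad A=\zeta^{-1/\zeta},\qquad B_0=\max\{1,\min_iq_i^2/W^2\}.$$

All routines take a parameter $\ell\ge1$, which plays the role of $\ln(1/\alpha)$. Put $w_r=(1+\zeta)^{2r}/\ell$ and $\epsilon_r=w_r^{-1/2}$. Let $r_*$ be the first $r\ge0$ with $\epsilon_r\le\zeta W$.

We use median elimination (Even-Dar, Mannor, and Mansour 2006). For $\delta\le1/2$, $\mathrm{ME}(S,\epsilon,\delta)$ makes $O(|S|(1+\epsilon^{-2}\ln(1/\delta)))$ pulls. With probability at least $1-\delta$, it returns an arm whose mean is within $\epsilon$ of the best in $S$. Its analysis uses only Hoeffding's bound, so it applies to sub-gaussian arms.

**Algorithm 1** Screen$(S,\beta)$

If $|S|=1$, return its arm. Otherwise set $L=\lambda+2\kappa^{-1}\ln(1/\beta)$ and draw $\xi$ uniformly from $[0,1)$. For each *budget* $B=B_0A^{\xi},B_0A^{\xi+1},\dots$, perform a *run* with new samples, and abandon it if it would exceed $B$ pulls. A run starts with $S_0=S$, $\hat\Delta=0$, and an empty *record* of samples for each arm. Its round $r=0,1,\dots$ is:

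1. Set $h_r=|S_r|w_r$. Abandon the run if $h_0+\dots+h_r>B$.
2. Set $L_r=L+\ln(B/h_r)$ and $a_r=\mathrm{ME}(S_r,\zeta\epsilon_r,e^{-\kappa L_r})$.
3. Let $\theta_r$ be the mean of $\lceil2\zeta^{-2}w_r(L+\ln(B/w_r))\rceil$ new samples of $a_r$.
4. Set $m_r=\lceil2(1-2\zeta)^{-2}w_rL_r\rceil$. For $i\in S_r$, let $Y_{i,r}$ be the mean of the first $m_r$ samples in its record, extending the record as needed. Samples from lines 2 and 3 never enter a record.
5. Remove every $i\ne a_r$ with $\theta_r-Y_{i,r}>\epsilon_r$, and set its $\hat\Delta_i=\theta_r-Y_{i,r}$. The remaining arms form $S_{r+1}$.
6. If $|S_{r+1}|=1$ or $r=r_*$, return $a_r$ and $\hat\Delta$.

The routine Estimate$(b)$ takes the smallest allocation $n$ in (3) for $z=e_b-p$ and $t=\zeta W$. It pulls each arm $k$ another $\lceil n_k\ell\rceil$ times and returns the resulting estimate $\tilde\nu$ of $\nu_b$. It makes at most $K+8\ell q_b^2/(\zeta W)^2$ pulls, and $P(|\tilde\nu-\nu_b|>\zeta W)\le2e^{-\ell}$.

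The *simple approach* takes $a$ from Screen$(\mathcal S,e^{-\ell})$, calls Estimate$(a)$, and outputs $[\tilde\nu-\zeta W,\tilde\nu+2\zeta W]$.

### SASC Algorithm

To reach the constant $T$, SASC screens at a fixed error level $\beta_0$ and uses the estimated gaps to plan a certificate. When $K$ is large, some estimates will be wrong and some arms will fail the certificate. Only the arms that fail are screened again at high confidence.

**Algorithm 2** Attempt$(\ell)$

1. Take $(a,\hat\Delta)$ from Screen$(\mathcal S,\beta_0)$.
2. Choose $n$, $u$ and a probability vector $x$ that minimize $\sum_kn_k$ to within a factor $1+\sigma$, subject to
$$\|e_i-p\|_n\le u+(1-\sigma)\hat\Delta_i\ \ \text{for all }i,\qquad\|x-p\|_n+x\cdot\hat\Delta\le(1-\sigma)W-u,$$
and $x_k=0$ whenever $q_a\hat\Delta_k>W/\zeta$.
3. Take $\lceil n_k\ell\rceil$ new samples of each arm $k$. From their means $\hat\mu$, set $\hat\nu_i=(e_i-p)\cdot\hat\mu$.
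4. Set $R^-=x\cdot\hat\nu-\|x-p\|_n$ and $R^+=\hat\nu_a+u+\sigma W/2$.
5. Let $F=\{i:\hat\nu_i+\|e_i-p\|_n>R^+\}$. Take $b$ from Screen$(F\cup\{a\},e^{-\ell})$.
6. If $b\ne a$ or $R^+-R^->W$, call Estimate$(b)$. Then set $R^-\leftarrow\tilde\nu-\zeta W$ and $R^+\leftarrow\max(R^+,\tilde\nu+2\zeta W)$.
7. Output $[R^-,R^+]$ if $R^+-R^-\le W$. Otherwise give no output.

Let $\ell_0=\ln(1/\alpha)+C_*\lambda$. The constants $\beta_0$ and $C_*$ depend only on $\eta$ and are fixed in the appendix. A process with speed $\varrho$ makes its $t$th pull at time $t/\varrho$. SASC runs the following independent processes and returns the first interval produced:

- Attempt$(\ell_0)$ at speed $1$;
- Attempt$(\ell_0+j)$ at speed $\sigma2^{-j}$, for each $j\ge1$;
- the simple approach with $\ell=\ell_0$, at speed $\sigma$.

**Theorem 2.** *For all $\eta,\alpha\in(0,1)$, SASC is $\alpha$-correct on sub-gaussian instances. On each of them,*

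$$E\tau\le(1+\eta)\Big(T\ln\frac1\alpha+2H\,\mathrm{Ent}\Big)+C_\eta(K+\lambda T).$$

*Furthermore, with probability at least $1-\alpha$, the interval contains $R$ and*

$$\tau\le C_\eta\Big[K+\Big(H+\frac{g^2(1-p_1)^2}{W^2}\Big)\Big(\ln\frac1\alpha+\mathrm{Ent}+\lambda\Big)\Big]. \tag{4}$$

*Proof Sketch.* Screen uses closely spaced accuracies and reuses its records, so at a fixed error level its leading cost is $2H\,\mathrm{Ent}$. The random offset $\xi$ usually makes the abandoned runs negligible. Line 3 of an attempt costs about $T\ell$. The arms in $F$ carry only a small fraction of $H$ and of $H\,\mathrm{Ent}$, so lines 5 and 6 are cheap. The slower attempts control the expectation, and the simple approach gives (4). □

The scale $j$ steps above that of arm 1 has mass at most $K4^{1-j}$, so $\mathrm{Ent}\le\ln\ln K+O(1)$. Also $\lambda\le1+\ln\ln(e+g/W)$. Hence (4) never exceeds (1) by more than a constant factor, and it can be smaller by an unbounded factor.

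### Variants

Two choices of $\eta$ give two forms of optimality.

**Corollary 1.** *Consider Gaussian instances with $\max_ip_i\le0.99$.*

*(a) With $\eta=1/2$ and any $\alpha\le1/4$, the cost $\langle E\tau\rangle$ of SASC is at most an absolute constant times that of any $\alpha$-correct algorithm.*

*(b) Suppose also that $d_i\le2g$ for all $i$. For a suitable $\eta=\eta(\alpha)$, SASC has $E\tau\le(1+o(1))\Psi$. Every $\alpha$-correct algorithm has $\langle E\tau\rangle\ge(1-o(1))\langle\Psi\rangle$. Both $o(1)$ terms depend on $\alpha$ alone and vanish as $\alpha\to0$.*

*Proof.* Here $\lambda=O(1)$ and $T\le\Psi/\ln(1/\alpha)$, which gives (a). In (b), Lemma 1 gives $K\le4H\le18T$. Let $\eta\to0$ slowly enough that $C_\eta/\ln(1/\alpha)\to0$. □

No variant can remove the term $\lambda T$.

**Theorem 3.** *Let $K=2$, $W\le g$ and $\alpha\le1/4$. For every $p$ and every $\alpha$-correct algorithm, some Gaussian instance has $\mathrm{Ent}=0$, $T=\Omega(1)$ and $E\tau=\Omega(\lambda T)$.*

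## Examples

We evaluate the bounds on two Gaussian families with uniform $p$.

**An exact equilibrium.** Let all means be equal, so that $\mathrm{Ent}=0$. Taking $x=p$, $u=W$ and equal $n_k$ gives $T\le2(K-1)g^2/W^2$. Averaging the squares of the first constraints in (2) shows that equality holds. The leading term is thus $2(K-1)g^2W^{-2}\ln(1/\alpha)$. In the SAUCB bound it is $16(K-1)g^2W^{-2}\ln(1/\delta)$.

**Many scales.** Take one best arm and $4^j$ arms of gap $2^jW$ for $j=1,\dots,m$, with $W\le2^{-m}g$. As $m\to\infty$, we have $H\sim mg^2/W^2$, $T\sim2H$ and $\mathrm{Ent}\sim\ln m$. For $\alpha=1/m$, the optimal cost is $(4+o(1))\,m\ln m\cdot g^2/W^2$. This is twice the fixed-instance prediction $T\ln(1/\alpha)$. The bound (1) is of order at least $m^2g^2/W^2$.

## Conclusion

The cost of bounding regret is the sum of a certification cost $T\ln(1/\alpha)$ and a cost $2H\,\mathrm{Ent}$ for finding the scale of each gap. The constants $C_\eta$ in our analysis are large, and we make no claim about running time or practical performance. The lower bound is for Gaussian payoffs. Other distributions with the same sub-gaussian parameter may be easier.

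## Appendix

Throughout, $g=1$ and $O(\cdot)$ hides absolute constants. The positive constants $c,C$ depend only on $\eta$ and may change from line to line. It suffices to treat small $\eta$ and to prove the theorems with $O(\eta)$ in place of $\eta$.

### Feasible Allocations

**Lemma 1.**

*(a) A feasible $n$ satisfies (2) with some $u\in[W/2,W]$, and $\|e_i\|_n\le3d_i$ for all $i$.*

*(b) $\max\{2H/9,\ 8q_1^2/W^2\}\le T\le36H+72q_1^2/W^2$. If $\Delta_a\le W$, then $q_a^2/W^2\le3T$.*

*(c) Let $\theta\le1/4$. Suppose (2) holds after adding $\theta(W+\Delta_i)$ to the right side of the first condition and $\theta W$ to that of the second. Then $(1+O(\theta))n$ is feasible.*

*Proof.* (a) The second condition gives $u\le W$. If $u<W/2$, replace $(u,x)$ by $(W/2,e_1)$. For $i\ne1$, both $\|e_i\|_n$ and $\|e_1\|_n$ are at most $\|e_i-e_1\|_n\le2u+\Delta_i\le3d_i$.

(b) The lower bounds follow from (a), from $\|e_1-p\|_n\le W$, and from the optimality of (3). For the upper bound, take $n_k=36(d_k^{-2}+q_1|(e_1-p)_k|/W^2)$. Then $\|e_1-p\|_n\le W/3$ and $\|e_i-e_1\|_n\le d_i/3$, so (2) holds with $u=2W/3$ and $x=e_1$. Finally, if $a\ne1$ and $\Delta_a\le W$, then $H\ge2/W^2$.

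(c) As in (a), we may assume $u\ge W/2$. Then $\|e_i-p\|_n\le(1+2\theta)(u+\Delta_i)$. Multiply $n$ by $(1+2\theta)^2/(1-2\theta)^2$ and replace $u$ by $(1-2\theta)u\le u-\theta W$. □

### Proof of Theorem 1

We may assume $E\tau<\infty$ on every permuted instance. Let $\mathcal C$ be the event that the output contains the regret of $\mu$. Call $\mu'$ *incompatible* with $\mu$ if their regrets differ by more than $W$. Under such a $\mu'$, the event $\mathcal C$ has probability at most $\alpha$.

**Lemma 2.** *Let $P,P'$ be the laws under $\mu,\mu'$, and let $\Lambda=\frac12\sum_kN_k(\mu_k-\mu_k')^2$. For every $\theta>0$ and every event $D$ determined at stopping with $P(D)>0$,*

$$(1+\theta)E[\Lambda\mid D]\ge\ln\frac1{P'(D)}-\Big(1+\frac1\theta\Big)\ln\frac1{P(D)} .$$

*In particular, if $\Lambda\le y$ on $D$, then $P(D)\le P'(D)^{\theta/(1+\theta)}e^{\theta y}$.*

*Proof.* The log-likelihood ratio is $\Lambda+M$, where $M$ is a stopped martingale with conditionally Gaussian increments and total conditional variance $2\Lambda$. Hence $Ee^{\theta M-\theta^2\Lambda}\le1$, and Jensen's inequality gives $E[\theta M-\theta^2\Lambda\mid D]\le\ln(1/P(D))$. Jensen's inequality also gives $P'(D)\ge P(D)e^{-E[\Lambda+M\mid D]}$. Combine the two. □

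**Step 1: two crude bounds.** Raising $\mu_k$ far enough gives an incompatible instance, since $p_k<1$. This does not change the probability of $\mathcal C\cap\{N_k=0\}$. So $P(N_k=0)\le2\alpha$ and $E\tau\ge K/2$.

Lemma 1 of Kaufmann, Cappé, and Garivier (2016) states that $E\Lambda\ge\mathrm{kl}(P(D),P'(D))$, where kl is the binary relative entropy. So every incompatible $\mu'$ has $E\Lambda\ge\mathrm{kl}(3/4,1/4)>1/2$. Put $n_k=2EN_k$ and

$$\mathcal B_n=\Big\{\mu':\ \tfrac12\sum_kn_k(\mu_k'-\mu_k)^2<1\Big\}.$$

The regret is at most $R+W$ on $\mathcal B_n$. The supremum of $z\cdot(\mu'-\mu)$ over $\mathcal B_n$ is $\|z\|_n$, so $\|e_i-p\|_n\le W+\Delta_i$. Thus $4n$ is feasible with $u=W/2$ and $x=e_1$, and $E\tau\ge T/8$.

Given these two bounds, the second claim of the theorem follows from the first.

**Step 2: splitting the means.** Regard the $K-1$ permuted means as distinct *items*, placed on arms $2,\dots,K$ uniformly at random. Number the scales so that arm 1 is on scale $0$, and let $G_j$ be the set of items on scale $j$. Let $j_1$ be the scale of the item with the $(\lfloor\eta^3(K-1)\rfloor+1)$th smallest gap. Put

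$$\mathcal J=\{j<j_1:\ 2^{j-1}\ge1/\eta,\ |G_j|\ge2^j\},\qquad G=\bigcup_{j\in\mathcal J}G_j,\qquad H_G=\sum_{b\in G}\Delta_b^{-2}.$$

Then $|G|\le\eta^3(K-1)$, and $W\le d_1\le\eta\Delta_b$ for $b\in G$.

At most $C$ scales have $2^{j-1}<1/\eta$. A scale with $|G_j|<2^j$ has $\pi_j\le2^{2-j}$. Also $\pi_{j_1+t}\le8\eta^{-3}4^{-t}$ for $t\ge0$. Since $\pi\ln(1/\pi)\le\sqrt\pi$, it follows that

$$\sum_{j\in\mathcal J}\pi_j\ln(1/\pi_j)\ge\mathrm{Ent}-C. \tag{5}$$

**Step 3: arms outside $G$.** Fix a placement, and identify $G$ with the arms it occupies. Let $T_G\le T$ be the infimum of $\sum_{k\notin G}n_k$ over feasible $n$.

Split $\mathcal C$ into $\lceil1/\eta\rceil$ events according to which of $\lceil1/\eta\rceil$ equal parts of $[R,R+W]$ contains the upper endpoint of the output. Consider one such event $D$ of positive probability. On $D$, the output lies in a fixed interval $[R+u-(1+\eta)W,\,R+u]$. Let

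$$\ell_D=\frac{\ln(1/\alpha)-(1+1/\eta)\ln(1/P(D))}{1+\eta}.$$

If $\ell_D>0$, put $n_k=E[N_k\mid D]/\ell_D$. By Lemma 2, every $\mu'\in\mathcal B_n$ has $P'(D)>\alpha$, so its regret lies in that interval. In particular, every $n_k$ is positive.

The upper end of the interval gives $\|e_i-p\|_n\le u+\Delta_i$. By the minimax theorem, the infimum of the regret over $\mathcal B_n$ is $\max_x(R-x\cdot\Delta-\|x-p\|_n)$. So the lower end gives an $x$ with $\|x-p\|_n+x\cdot\Delta\le(1+\eta)W-u$.

Lemma 1(c) now yields $\sum_{k\notin G}E[N_k\mid D]\ge(1-O(\eta))\ell_DT_G$. This is also true when $\ell_D\le0$. Averaging over $D$, and using $\alpha\ln(1/\alpha)\le1$, gives

$$\sum_{k\notin G}EN_k\ge(1-O(\eta))T_G\ln(1/\alpha)-CT. \tag{6}$$

Next we compare $T_G$ with $T$. Take $(n,u,x)$ satisfying (2). Define $n'=n$ outside $G$, and $n'_k=2\Delta_k^{-2}+2p_kp(G)/(\eta W)^2$ on $G$. By (3), the restriction of $p$ to $G$ has $n'$-norm at most $\eta W$. Therefore:

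- For $i\notin G$, $\|e_i-p\|_{n'}\le u+\Delta_i+\eta W$.
- For $i\in G$, $\|e_i-p\|_{n'}\le\|e_1-p\|_{n'}+\|e_1\|_n+\|e_i\|_{n'}\le u+\eta W+(1+3\eta)\Delta_i$.
- Since $x\cdot\Delta\le W$, we have $x(G)\le\eta W/d_1$. Moving this mass to arm 1 gives $x'$ with $x'\cdot\Delta\le x\cdot\Delta$ and $\|x'-p\|_{n'}\le\|x-p\|_n+4\eta W$.

By Lemma 1(c), $T\le(1+O(\eta))(T_G+2H_G+2p(G)^2/(\eta W)^2)$. Also $\langle p(G)^2\rangle\le q_1\langle p(G)\rangle\le\eta^3q_1^2$. With Lemma 1(b), we obtain

$$\langle T_G\rangle+2H_G\ge(1-O(\eta))\langle T\rangle. \tag{7}$$

**Step 4: single items of $G$.** From now on, probabilities include the random placement, and $N_b$ counts the pulls of item $b$.

Suppose $b\in G$ sits on arm $k$. Raising its mean by $5\Delta_b$ gives an incompatible instance if $p_k\le1/2$. Lowering it by $5\Delta_b$ does so if $p_k>1/2$. Apply Lemma 2, for each placement, to the intersection of $\mathcal C$ with the events below. For a small constant $c_0$ depending on $\eta$, we get

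$$P(N_b\le c_0\Delta_b^{-2})\le2\alpha+\eta,\qquad P(N_b\le\Delta_b^{-2})\le C\alpha^{1-\eta}. \tag{8}$$

The first bound uses $\theta=2/\eta$ and $\alpha^{\theta/(1+\theta)}\le\alpha+1/(1+\theta)$. The second uses $\theta=1/\eta$.

Let $n_b$ be the least integer with $P(N_b\le n_b)\ge2\alpha+5\eta$. Put $y_b=n_b\Delta_b^2/2$ and $I_b=(c_0\Delta_b^{-2},n_b]$. Then

$$EN_b\ge2(1-2\alpha-5\eta)y_b\Delta_b^{-2},\qquad P(N_b\in I_b)\ge4\eta. \tag{9}$$

Since $G$ is nonempty, $K-1\ge\eta^{-3}$. So $b$ sits on an arm with $p_k>\eta$ with probability at most $\eta^2$. Hence some placement with $p_k\le\eta$ gives $\mathcal C\cap\{N_b\le n_b\}$ probability at least $\eta$. For that placement, raising the mean by $(1+3\eta)\Delta_b$ already gives an incompatible instance. Lemma 2 with $\theta=\eta$ yields

$$1\le C\alpha e^{(1+8\eta)y_b}. \tag{10}$$

**Step 5: imitation.**

**Lemma 3.** *Let $b\in G$. Let $F$ be a set of $m$ other items with gaps at most $\Delta_b$, and let $f(I)=\frac1m\sum_{a\in F}P(N_a\in I)$. Then*

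$$f(I_b)+1/m\ge ce^{-(1+\eta)y_b}.$$

*Proof.* Give each item its own infinite stream of samples, and call the first $n=n_b$ samples its *prefix*. Let

$$\mathcal T=\Big\{\omega\in\mathbb R^n:\ \sum_s(\omega_s-\mu_b)\ge-\sqrt{2n\ln(1/\eta)}\Big\}.$$

The prefix of $b$ lies in $\mathcal T$ with probability at least $1-\eta$. Let $Q$ be its law conditioned on $\mathcal T$.

For $a\in F$, put $t=\mu_a-\mu_b\in[0,\Delta_b]$. On $\mathcal T$, the density of the prefix of $a$ relative to that of $b$ is

$$\exp\Big(t\sum_s(\omega_s-\mu_b)-\frac{nt^2}2\Big)\ge e^{-y_b-2\sqrt{y_b\ln(1/\eta)}}\ge\eta^{1/\eta}e^{-(1+\eta)y_b}=:2\rho .$$

So the law of the prefix of $a$ is a mixture that gives weight $\rho$ to $Q$. *Mark* $a$ if its prefix is drawn from this component, and mark $b$ if its prefix lies in $\mathcal T$. The marks are independent. Let $\mathcal M$ be the set of marked items, and let $X$ count the marked items whose number of pulls lies in $I_b$.

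Condition on $\mathcal M$, with $b\in\mathcal M$, and on all of the following:

- the algorithm's internal randomness;
- the positions and streams of the unmarked items, and the stream of arm 1;
- the prefix at each *arm* that holds a marked item;
- the rest of the stream of each marked *item*.

Marked prefixes are independent with the same law $Q$. So the assignment of marked items to their arms remains uniform.

Run the algorithm, and reveal the item on a marked arm when that arm is pulled for the $(n+1)$th time. After the algorithm stops, reveal the remaining marked arms, leaving those with counts in $I_b$ until last. The next arm to be revealed is always determined by what is already known. So the marked items appear in uniformly random order.

If $N_b\in I_b$, then $b$ is among the last $X$ items. In that case, either $X>\eta|\mathcal M|$, or $b$ is among the last $\lfloor\eta|\mathcal M|\rfloor$ items, which has probability at most $\eta$.

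Now remove the conditioning. We have $P(b\notin\mathcal M)\le\eta$ and $EX\le1+mf(I_b)$. Chebyshev's inequality gives $P(|\mathcal M|<m\rho/2)\le4/(m\rho)$. With (9) and Markov's inequality,

$$4\eta\le2\eta+\frac4{m\rho}+\frac{2(1+mf(I_b))}{\eta m\rho}.$$

Rearranging proves the lemma. □

**Step 6: counting scales.** For $j\in\mathcal J$, let $b_j$ minimize $y_b$ over $G_j$, and write $y(j)=y_{b_j}$. For an integer $y\ge1$, list $\mathcal J_y=\{j\in\mathcal J:y(j)\le y\}$ in increasing order. Choose an integer $t\le Cy$ such that $4^t\ge2y$ and $2^{-t}\le\frac c2e^{-(1+\eta)y}$, with $c$ from Lemma 3.

Suppose $|\mathcal J_y|>2t$. Let $F$ be the set of items on the $t$th listed scale, so that $|F|\ge2^t$. For each scale $j$ after the $2t$th, Lemma 3 gives $f(I_{b_j})\ge\frac c2e^{-(1+\eta)y}$. Moreover,

$$I_{b_j}\subseteq(c_0\Delta_{b_j}^{-2},\,2y\Delta_{b_j}^{-2}]\subseteq[0,\Delta_a^{-2}]\qquad\text{for all }a\in F.$$

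Any number lies in at most $Cy$ of these windows. By (8), their $f$-values therefore sum to at most $Cy\alpha^{1-\eta}$. In all cases, then,

$$|\mathcal J_y|\le Cy\big(1+\alpha^{1-\eta}e^{(1+\eta)y}\big).$$

If $\mathcal J_y$ is nonempty, (10) turns this into $|\mathcal J_y|\le Cy\alpha^{1-\eta}e^{(1+8\eta)y}$. Summing over $y$ gives

$$\sum_{j\in\mathcal J}e^{-(1+9\eta)y(j)}\le C\alpha^{1-\eta}.$$

Apply $\ln z\le z$ to $z=e^{-(1+9\eta)y(j)}/(\alpha^{1-\eta}\pi_j)$, multiply by $\pi_j$, and sum. This gives

$$(1+9\eta)\sum_{j\in\mathcal J}\pi_jy(j)\ge\sum_{j\in\mathcal J}\pi_j\Big((1-\eta)\ln\frac1\alpha+\ln\frac1{\pi_j}\Big)-C.$$

By (5) and (9),

$$\sum_{b\in G}EN_b\ge(1-2\alpha-O(\eta))\Big(2H_G\ln\frac1\alpha+2H\,\mathrm{Ent}\Big)-CH.$$

By (5), this also holds when $G$ is empty. Add the average of (6), and use (7) and $H\le9T/2$. This proves Theorem 1. □

### Analysis of Screen

Fix $S$ with $|S|\ge2$. In this subsection, arm 1, $\Delta_i$ and $d_i$ are defined relative to $S$, while $\lambda$ and $B_0$ keep their values. Put

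$$v_i=\max(d_i^{-2},1/\ell),\qquad V=\sum_{i\in S}v_i,\qquad\hat d_i=\max(W,\hat\Delta_i).$$

Note that $\max_iv_i=v_1\le V/2$. Put arm $i$ in group $s(i)=s$ if $4^{-s-1}<v_i\le4^{-s}$. Let $e^{-\phi_i}$ be the fraction of $V$ in that group, and let $\mathcal E=\sum_iv_i\phi_i$. By Gibbs' inequality,

$$\mathcal E\le\sum_iv_i\ln(1/\pi'_{s(i)})\quad\text{for every probability vector }\pi'. \tag{11}$$

**Lemma 4.** *Let $\beta\le\zeta$. There is a number*

$$\Phi=(2+O(\zeta))\mathcal E+2\zeta V\ell+C(VL+|S|+B_0)$$

*such that, for every $\xi$, the following hold with probability at least $1-C\beta$. The constants do not depend on $\beta$ or $\ell$.*

*(a) Screen returns an arm $a$ with $\Delta_a\le\zeta W$, and $\hat\Delta_a=\hat\Delta_1=0$.*

*(b) There is a set $Z\not\ni1$ outside which $|\hat\Delta_i-\Delta_i|\le4\zeta(W+\Delta_i)$, and*

$$\sum_{i\in Z}(v_i+\hat d_i^{-2})\le\beta V,\qquad\sum_{i\in Z}v_i\phi_i\le\beta\mathcal E.$$

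*(c) Screen makes at most $3\Phi$ pulls. Unless $\xi$ lies in a fixed set of measure at most $\zeta$, it makes at most $(1+2\zeta)\Phi$.*

*Proof.* Imagine that the runs for all budgets are performed. Until the end of Step 5 we ignore the cap of $B$ pulls, which can only prevent a return. Since $w_{r_*}\le\max\{w_0,2(\zeta W)^{-2}\}$, at most $Ce^\lambda$ budgets are at most $w_{r_*}$. Also $e^{\lambda-L}\le\beta$.

**Step 1: two kinds of error.** Round $r$ has a *reference error* if $|\theta_r-\mu_{a_r}|>\zeta\epsilon_r$. This has probability at most $2e^{-L}w_r/B$. Executed rounds have $w_r\le\min(B,w_{r_*})$. Summed over rounds and budgets, these probabilities are at most $Ce^{-L}\sum_B\min(1,w_{r_*}/B)\le C\beta$.

Arm $i$ is *lost* if it is removed in a round $r$ that has no reference error and has $\Delta_i\le\zeta\epsilon_r$. This requires $Y_{i,r}<\mu_i-(1-2\zeta)\epsilon_r$.

Let $\mathcal F_r$ be generated by $S_0,\dots,S_r$ and the samples of lines 2 and 3 through round $r$. Given those samples, specifying the sets imposes a separate condition on each record. For an arm in $S_r$, the condition is increasing in its samples. Harris' inequality (Harris 1960) says that an increasing and a decreasing event of independent real variables are nonpositively correlated. So, given $\mathcal F_r$, the losses in round $r$ are independent, and each has probability at most

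$$e^{-m_r(1-2\zeta)^2\epsilon_r^2/2}\le e^{-L}h_r/B. \tag{12}$$

**Step 2: budgets $B\le\zeta^2V/4$.** Let $X$ be the sum of $v_i$ over lost arms. Suppose the run returns $a$ with no reference error. An arm $i\ne a$ that is not lost either reaches round $r_*$ or is removed when $\zeta\epsilon_r<\Delta_i$. In both cases its last round has $w_r\ge\zeta^2v_i$. Thus $B\ge\sum_rh_r\ge\zeta^2(V/2-X)$, and so $X\ge V/4$.

By (12), the conditional means of the increments of $X$ sum to at most $e^{-L}V\le V/8$. Their conditional variances sum to at most $e^{-L}v_1V$. Chebyshev's inequality gives $P(X\ge V/4)\le64e^{-L}v_1/V$.

Since $v_1\le w_{r_*}$, there are at most $Ce^\lambda+\log_2(V/v_1)$ such budgets. So, except with probability $C\beta$, none of these runs returns.

**Step 3: budgets $B>\zeta^2V/4$.** Put

$$B^*=15\zeta^{-3}V,\qquad L^*=L+\ln\max(1,B/B^*),\qquad\gamma=e^{-\kappa L^*}\le\beta^2.$$

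The values of $\gamma$ for these budgets sum to at most $C\beta^2$. We may assume that round 0 is executed.

Call an executed round $r$ *regular* if $1\in S_r$, $h_0+\dots+h_r\le B^*$, and no earlier round had a reference error. Round 0 is regular. A regular round has $L_r\ge L^*$, so ME fails in it with conditional probability at most $\gamma$, even given all records. By (12), any given arm is lost in a regular round with probability at most $e^{-L^*}\le\gamma$. Let $r_i$ be the last regular round that contains $i$, and let $t_i=w_{r_i}/v_i$.

For $i\ne1$, let $\rho_i$ be the first $r\le r_*$ with $(1+3\zeta)\epsilon_r<\Delta_i$, or $r_*$ if there is none. Then

$$w_{\rho_i}\le2\zeta^{-2}v_i,\qquad\text{and}\qquad w_{\rho_i}\le(1+9\zeta)v_i\ \text{ if }\Delta_i\ge W. \tag{13}$$

Let $\bar Y_i(m)$ be the mean of the first $m$ samples in the record of $i$. The maximal inequality for exponential supermartingales gives, for $k\ge0$,

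$$P\big(\exists m\ge2w_{r+k}L^*:\ |\bar Y_i(m)-\mu_i|>\zeta\epsilon_r\big)\le2e^{-\zeta^2(1+\zeta)^{2k}L^*}\le2\gamma^{k+1}. \tag{14}$$

Suppose $r_i>\rho_i+k$. For each $k'\in\{0,\dots,k\}$, either ME fails in round $\rho_i+k'$, or the event in (14) holds with $(\rho_i,k')$ in place of $(r,k)$. Otherwise $i$ would not be the reference arm of that round and would be removed, because $\Delta_i-3\zeta\epsilon_{\rho_i}>\epsilon_{\rho_i}$. Splitting according to the last $k'$, if any, for which the event in (14) holds gives

$$P(r_i>\rho_i+k)\le2(k+2)\gamma^{k+1}. \tag{15}$$

Call a round $r\le\rho_i$ *critical* for $i$ if $\zeta\epsilon_r<\Delta_i$ or $r=r_*$. There are at most $C$ such rounds. Let $Z$ contain each $i\ne1$ for which one of the following holds:

- $r_i>\rho_i$;
- $i$ is lost in a regular round;
- in some critical round $r\le r_i$, ME fails or $|Y_{i,r}-\mu_i|>\zeta\epsilon_r$.

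By (13)–(15), $E[(1+t_i)^2\mathbf 1\{i\in Z\}]\le C\gamma$. By Markov's inequality, except with probability $C\gamma/\beta$,

$$\sum_{i\in Z}v_i(1+t_i)^2\le\beta V,\qquad\sum_{i\in Z}v_i\phi_i(1+t_i)^2\le\beta\mathcal E. \tag{16}$$

Call the run *good* if (16) holds, there is no reference error, arm 1 is not lost in a regular round, and ME does not fail in round $r_*$ if that round is regular. With probability at least $1-C\beta$, all runs with $B>\zeta^2V/4$ are good.

**Step 4: the output of a good run.** Each executed round contains at least two arms, so $w_{r_1}\le\max_{i\ne1}w_{r_i}$. By (13) and (16), $\sum_iw_{r_i}\le5\zeta^{-2}V$. Since $\sum_{r\le r_i}w_r\le w_{r_i}/\zeta$, the $h_r$ of the regular rounds sum to at most $B^*/3$. Also $h_{r+1}\le2h_r$, so one more round cannot take the sum above $B^*$. Hence every executed round is regular, and line 1 never abandons a good run with $B\ge B^*$.

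Suppose a good run returns. Arm 1 is never removed. Either it is the only survivor, or ME succeeds in round $r_*$. This proves (a).

For $i\notin Z\cup\{1\}$, the round $r=r_i$ is critical, so $|\theta_r-Y_{i,r}-\Delta_i|\le3\zeta\epsilon_r$. If $i$ is removed, then $\epsilon_r\le\Delta_i/(1-3\zeta)$. If it is not, then $r=r_*$, $\hat\Delta_i=0$ and $\Delta_i\le(1+3\zeta)\zeta W$. Both cases give the error bound in (b).

Every $i\ne1$ either has $\hat\Delta_i>\epsilon_{r_i}$ or reaches round $r_*$. So $\hat d_i^{-2}\le w_{r_i}=v_it_i$, and (16) completes (b).

**Step 5: the cost of a good run.** First ignore rounding and the term $O(|S_r|)$ in the cost of ME. Line 3 and the record of arm 1 together cost at most $C\sum_rw_r(L^*+\ln(B^*/w_r))\le CVL^*$.

For the other pulls, define

$$z_r=\min_i\big(\phi_i+|\ln(w_r/v_i)|\big).$$

The weights within a group differ by at most a factor of 4, and $w_r$ is geometric. So $\sum_re^{-z_r}\le C$. From $\ln y\le y$ we get

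$$L_r\le z_r+L_r',\qquad\text{where }L_r'=L^*+\ln(B^*/V)+Ve^{-z_r}/h_r.$$

Since $\sum_rh_rL_r'\le CVL^*$, the terms $L'_r$ account for at most $CVL^*$ pulls.

ME costs $O(\zeta^2h_rL_r)$ in round $r$, and we share this cost among the arms of $S_r\setminus\{1\}$. The terms $z_r$ then charge arm $i\ne1$ at most

$$\frac2{(1-2\zeta)^2}\max_{r\le r_i}w_rz_r+O(\zeta^2)\sum_{r\le r_i}w_rz_r\ \le\ (2+O(\zeta))v_it_i\phi_i+Cv_i(1+t_i)^2 .$$

The arms with $\Delta_i<W$ lie in one group, so their values $v_i\phi_i$ sum to at most $V$. By (13) and (16), the charges total at most $(2+O(\zeta))\mathcal E+CV$.

The ignored terms add $O(r_i+1)$ for each arm $i$. Since $r_i=\ln(\ell w_{r_i})/(2\ln(1+\zeta))$, this is at most $\zeta^4\ell w_{r_i}+C$. Altogether, a good run makes at most

$$(2+O(\zeta))\mathcal E+\zeta V\ell+C(VL^*+|S|)$$

pulls. For $B\le A\Phi$ we have $CVL^*\le C'VL+\zeta\Phi$, with $C'$ depending only on $\eta$. So we can choose $\Phi\ge B^*+B_0$ of the stated form such that every good run with $B\le A\Phi$ makes at most $\Phi$ pulls.

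Now restore the caps. The first budget $B\ge\Phi$ is at most $A\Phi$, so its run returns within $\Phi$ pulls. The earlier runs cost at most twice the largest budget below $\Phi$. That budget exceeds $\zeta\Phi$ only for $\xi$ in a set of measure at most $\ln(1/\zeta)/\ln A=\zeta$. This proves (c). □

### Proof of Theorem 2

Now let $v_i,\phi_i,V,\mathcal E$ refer to $S=\mathcal S$. Then

$$V\le H+K/\ell,\qquad\mathcal E\le H\,\mathrm{Ent}+V\ln2,\qquad B_0\le1+T. \tag{17}$$

For the middle bound, apply (11) to the average of $\pi$ and a point mass on the group of $1/\ell$.

**Lemma 5.** *There is a $\beta_0$, depending only on $\eta$, with the following property. Suppose $\ell\ge\lambda$ and $2e^{-\zeta^2\ell}\le\beta_0^2$. Then Attempt$(\ell)$ outputs a wrong interval with probability at most $Ce^{-\ell}$. With probability at least $1-2\zeta$, it outputs an interval within*

$$\Gamma(\ell)=(1+O(\sigma))(T\ell+2H\,\mathrm{Ent})+C(K+\lambda T)$$

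*pulls.*

*Proof.* We fix $\beta_0\le\zeta$ at the end, and until then no constant depends on it. The arm returned by Screen always has $\hat\Delta_a=0$. So line 2 is feasible with $x=e_a$, and $a\notin F$. Given lines 1 and 2, every vector $z$ and every $t>0$ satisfy

$$P\big(z\cdot(\hat\mu-\mu)>t\|z\|_n\big)\le e^{-t^2\ell}. \tag{18}$$

**Correctness.** Except with probability $Ce^{-\ell}$, all of the following hold:

- $\nu_i\le\hat\nu_i+\|e_i-p\|_n$ for $i\in\{1,a\}$;
- $x\cdot\hat\nu-\|x-p\|_n\le x\cdot\nu$;
- $b$ is within $\zeta W$ of the best arm of $F\cup\{a\}$;
- $|\tilde\nu-\nu_b|\le\zeta W$, if Estimate is called.

Then $R^-\le R$. If $1\notin F$, then $R\le R^+$ by the definition of $F$. If $1\in F$, then $R\le\nu_b+\zeta W$. When Estimate is called, this is at most $\tilde\nu+2\zeta W$. Otherwise $b=a$, and it is at most $\hat\nu_a+u+\zeta W$. In both cases $R\le R^+$.

**Size of the allocation.** From here on, assume the conclusions of Lemma 4 for line 1. Take $(n,u,x)$ satisfying (2), with $u\ge W/2$ and $\sum_kn_k\le(1+\sigma)T$. We modify it to meet the constraints of line 2.

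Let $M=Z\cup\{k:q_a\hat\Delta_k>W/\zeta\}$, and note that $1\notin M$. For $k\in Z$ we have $d_k^{-2}\le\beta_0V$. For $k\in M\setminus Z$ we have $\hat\Delta_k\le2d_k$, so Lemma 1(b) gives $d_k^{-2}\le4\zeta^2q_a^2/W^2\le12\zeta^2T$.

Form $x'$ by moving the mass of $x$ on $M$ to arm 1. Since $\sum_{k\ne1}x_kd_k\le2W$, we have $|x'-x|\le4W\max_{k\in M}d_k^{-1}$. Using (3), enlarge $n$ so that

$$\|x'-x\|_n\le\sigma W,\qquad\|e_i-e_1\|_n\le\sigma\hat d_i\ \text{ for }i\in Z.$$

This adds at most $O(\sigma^2)T+C\beta_0V$ to the total.

For $i\in Z$ we now have $\|e_i-p\|_n\le u+\sigma\hat d_i$. For $i\notin Z$ we have $(1-8\zeta)(u+\Delta_i)\le u+\hat\Delta_i$. Also $x'\cdot\hat\Delta\le x\cdot\Delta+8\zeta W$. Hence

$$\|e_i-p\|_n\le(1+2\sigma)(u+\hat\Delta_i)\ \text{ for all }i,\qquad\|x'-p\|_n+x'\cdot\hat\Delta\le W-u+2\sigma W.$$

Multiply $n$ by $(1+2\sigma)^2/(1-6\sigma)^2$, and replace $u$ by $(1-6\sigma)u\le u-3\sigma W$. With $x'$, this meets all constraints of line 2. So line 3 makes at most

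$$(1+O(\sigma))T\ell+C\beta_0V\ell+K \tag{19}$$

pulls. Below, $(n,u,x)$ is the triple that line 2 chooses.

**Cost of line 5.** Call a probability vector $y$ *noisy* if $|(y-p)\cdot(\hat\mu-\mu)|>\zeta\|y-p\|_n$, and call arm $i$ noisy if $e_i$ is. By (18), each such event has probability at most $\beta_0^2$. So, except with probability $O(\beta_0)$, neither $a$ nor $x$ is noisy, and the noisy arms satisfy $\sum v_i\le\beta_0V$ and $\sum v_i\phi_i\le\beta_0\mathcal E$. Assume this.

Then $|\hat\nu_a-R|\le2\zeta W$. An arm $i\notin Z$ that is not noisy has

$$\hat\nu_i+\|e_i-p\|_n\le R-\Delta_i+(1+\zeta)\big(u+(1-\sigma)\hat\Delta_i\big)\le R+u+5\zeta W\le R^+,$$

so it is not in $F$. Therefore

$$\sum_{i\in F}v_i\le2\beta_0V,\qquad\sum_{i\in F}v_i\phi_i\le2\beta_0\mathcal E. \tag{20}$$

Suppose $F$ is nonempty, and use primes for quantities defined relative to $F\cup\{a\}$. The best mean in this set is within $\zeta W$ of $\mu_1$. So $d_i/2\le d'_i\le d_i$ for $i\in F$. (If $i\in F$ is arm 1 or the best arm of the set, then $d_i=d_i'=W$.) Also $d'_a=\min_{i\in F}d_i'$.

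Thus $V'\le8\sum_{i\in F}v_i$, and each $i\in F$ moves by at most one group, always in the same direction. Apply (11) to the average of the original group masses and their shift by one. This gives $\mathcal E'\le8\sum_{i\in F}v_i(\phi_i+\ln2)$. This call has $L\le C\ell$. So, by Lemma 4 and (20), except with probability $Ce^{-\ell}$ it returns $b$ with $\Delta_b\le2\zeta W$ within

$$C\beta_0(\mathcal E+V\ell)+C(K+B_0) \tag{21}$$

pulls. The same is true, trivially, if $F$ is empty.

**Lines 6 and 7.** At line 4, $R^+\le R+u+(\sigma/2+2\zeta)W$. If $x$ vanishes on $Z$, then $x\cdot\Delta\le x\cdot\hat\Delta+9\zeta W$. In that case

$$R^-\ge R-x\cdot\Delta-(1+\zeta)\|x-p\|_n\ge R+u-(1-\sigma+10\zeta)W,$$

and so $R^+-R^-\le W$. Hence Estimate is called in only two cases:

- $b\ne a$. Then $b\in F$ and $d_b=W$, so $W^{-2}\le2\beta_0V$ by (20).
- $b=a$ and $x_k>0$ for some $k\in Z$. Then $q_a\hat d_k\le W/\zeta$, so $q_b^2/W^2\le\zeta^{-2}\beta_0V$.

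In both cases Estimate makes at most $K+C\beta_0V\ell$ pulls. If it is accurate, then afterwards $R^-\ge R-4\zeta W$. Since $u\le(1-\sigma)W$, also $R^+\le R+(1-\sigma/2+2\zeta)W$. So line 7 outputs an interval.

**Total.** The excluded events, including the exceptional values of $\xi$ in line 1, have probability at most $\zeta+C\beta_0$. Fix $\beta_0$ so that every coefficient $C\beta_0$ above is at most $\zeta$. Line 1 then has $L\le C\lambda$ and costs at most $(1+2\zeta)\Phi$. Add (19), (21) and the cost of Estimate. Using (17), $\lambda\le\ell$ and $H\le9T/2$, the sum is at most $\Gamma(\ell)$. □

We now finish the proof of Theorem 2. Take $C_*$ large enough that $\ell_0$ meets the hypotheses of Lemma 5. By Lemma 4, Lemma 1(b) and (17), except with probability $Ce^{-\ell_0}$ the simple approach outputs a correct interval within $C(K+T\ell_0+H\,\mathrm{Ent})$ pulls. The attempts output a wrong interval with total probability at most $C\sum_{j\ge0}e^{-\ell_0-j}$. For large $C_*$, these probabilities sum to at most $\alpha$.

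By time $t$, all processes together have made at most $(1+2\sigma)t$ pulls. The simple approach has speed $\sigma$, so Lemma 1(b) gives (4), together with the error guarantee.

Let $J$ be the index of the first attempt that outputs an interval within its bound from Lemma 5. Then $P(J\ge j)\le(2\zeta)^j$. Since $\Gamma(\ell_0+j)\le(1+j)\Gamma(\ell_0)$ and $\zeta=\sigma^2$,

$$E\tau\le(1+2\sigma)\,\Gamma(\ell_0)\Big(1+\frac1\sigma\sum_{j\ge1}(1+j)(4\zeta)^j\Big)=(1+O(\sigma))\Gamma(\ell_0).$$

In particular, SASC stops almost surely. Substituting $\ell_0=\ln(1/\alpha)+C_*\lambda$ completes the proof. □

### Proof of Theorem 3

Label the arms so that $p=(1-q,q)$ with $q\le1/2$. Consider the instances $\mu=(0,-\Delta)$ with $\Delta=2^jW\le\min(1,W/q)$ and $j\ge0$. If there are $J$ of them, then $\lambda=O(1+\ln J)$. Each has $\mathrm{Ent}=0$, $T=\Theta(\Delta^{-2})$ and $R=q\Delta\le W$.

All of these instances are incompatible with $\mu'=(0,5W)$, whose regret is at least $2.5W$. In Lemma 2, $\Lambda\le18\Delta^2\tau$.

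Let $y$ be the largest value of $\Delta^2E\tau$ among them, which we may assume is finite. The bound $E\tau\ge T/8$ gives $y=\Omega(1)$. As in (8), there is an absolute constant $c_1$ with $P(\tau\le c_1\Delta^{-2})\le2\alpha+0.1\le0.6$. By Markov's inequality, the event

$$c_1\Delta^{-2}<\tau\le10y\Delta^{-2}$$

has probability at least $0.3$ under $\mu$. By Lemma 2 with $\theta=1$, it has probability at least $0.09e^{-360y}$ under $\mu'$.

Any value of $\tau$ lies in $O(1+y)$ of these $J$ windows. So $J=O((1+y)e^{360y})$. Together with $y=\Omega(1)$, this gives $y=\Omega(1+\ln J)=\Omega(\lambda)$. □
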